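# One Composable Coreset for All Symmetric Monotone Losses of Bounded Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the personalized CONGEST model of Esfandiari, Kacham, Mirrokni, Woodruff and Zhong (STOC 2024), each node of a network holds $d$-dimensional rows. It has $\Delta$ rounds to solve a problem on the data within distance $\Delta$, counting duplicates once. For polynomially bounded integer rows and shared randomness, we give a composable sketch whose size depends on neither $\Delta$ nor the network. The sketch yields a single weighted sample that approximates $\sum_a f(\langle a,x\rangle)$ within a $1\pm\varepsilon$ factor, simultaneously for all $x$ and for all symmetric monotone losses $f$ of growth at most a constant $p$. It has $\tilde O(d/\varepsilon^2)$ rows for $p\le 2$, which covers the Huber, Cauchy, Tukey and Hamming losses, and $\tilde O(d^{p/2}/\varepsilon^{p/\lfloor p/2\rfloor})$ rows for $p\ge2$. On a single machine the method gives $\tilde O(d^{\max(1,p/2)}/\varepsilon^2)$ rows, a factor $d$ below the general bound previously known for one such loss at a time.

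We also prove lower bounds for protocols that output a weighted subset of the rows, for small $\varepsilon$ and $d\ge\varepsilon^{-2}$. Up to logarithmic factors, our communication is optimal in $d$ for every $p$, and in both $d$ and $\varepsilon$ when $p\le2$ or $p$ is even. For $2<p<4$ and $d\ge\varepsilon^{-2p/(4-p)}$, the factor $\varepsilon^{-p}$ is necessary for every protocol that works by forwarding rows, although coresets with dependence $\varepsilon^{-2}$ exist.

## 1 Introduction

A device in a large network often wants a model fitted to the data near it. Esfandiari, Kacham, Mirrokni, Woodruff and Zhong [EKM+24] formalized this as the *personalized CONGEST* model. Every node holds a set of items, each consisting of a key and a row, and an item may be held by several nodes. In each round a node sends a bounded message to each neighbor. After $\Delta$ rounds, every node must solve a problem on the union of the datasets within distance $\Delta$.

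The main difficulty is duplication. An item can arrive along many paths and must count once, so linear sketches and merge-and-reduce do not apply. The solution in [EKM+24] is a *composable sketch*, which is a summary that can be merged even when the underlying datasets overlap. For $\ell_p$ subspace embeddings and $\varepsilon<1/\Delta$, their sketch has
$$\tilde O\big(\Delta\,(d+\Delta)\,d^{\max(1,p/2)}/\varepsilon^2\big)$$
rows, or $\tilde O(\Delta^2d/\varepsilon^2)$ rows for $p=2$. Each merge consumes an independent sample, so the number of rounds must be known in advance. They ask which problems of numerical linear algebra can be solved in the model. Their results on the coordinator model have since been developed further [HXZW25, WXZ26], but we know of no improvement for the personalized model.

On one machine, Lewis weight sampling needs only $\tilde O(d^{\max(1,p/2)}/\varepsilon^2)$ rows [BLM89, CP15, WY23]. However, the framework of [EKM+24] needs scores that decrease as rows are added, and Lewis weights lack this property for $p>2$.

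> **Question 1:** Can a sketch be merged arbitrarily often, in the presence of duplicates, and remain as small as a coreset computed on one machine?

Personalization also concerns the loss. One node may want least squares, and another may want the Tukey loss at a threshold chosen after seeing its data. The nodes that relay the data know none of this. Even for one known loss on one machine, the picture is incomplete. For general monotone losses of growth $p$, Musco, Musco, Woodruff and Yasuda [MMWY22] use $\tilde O(d^{1+\max(1,p/2)})\,\mathrm{poly}(1/\varepsilon)$ rows. Jambulapati, Lee, Liu and Sidford [JLLS24] obtain $\tilde O(d/\varepsilon^2)$ rows for losses of at most quadratic growth that also satisfy a lower growth condition, and $d^{1+o(1)}$ rows for the Tukey loss. Their losses may vary from row to row. In both works the guarantee concerns a loss fixed in advance.

> **Question 2:** Can one sample of about $d^{\max(1,p/2)}$ rows serve all losses of growth at most $p$?

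### 1.1 Our Results

Throughout, $p>0$ is a constant. Keys lie in $[n]$, rows lie in $\{-n,\dots,n\}^d$, and $d,1/\varepsilon\le n$. The notation $\tilde O,\tilde\Omega$ hides factors $(\log n)^{O_p(1)}$, so an item takes $\tilde O(d)$ bits. As in [EKM+24], the nodes share randomness, and equal keys carry equal rows.

**Definition 1.1.** The class $\mathcal L_p$ consists of the even functions $f:\mathbb R\to[0,\infty)$ with $f(0)=0$ and
$$f(t)\le f(\lambda t)\le\lambda^pf(t)\qquad\text{for all }t\in\mathbb R,\ \lambda\ge1.$$
A *$(p,\varepsilon)$-coreset* of a dataset $A$ is a subset $S\subseteq A$ with weights $w_a\ge0$ such that
$$\sum_{a\in S}w_af(\langle a,x\rangle)=(1\pm\varepsilon)\sum_{a\in A}f(\langle a,x\rangle)\qquad\text{for all }x\in\mathbb R^d\text{ and all }f\in\mathcal L_p .$$
If this is required only for $f(t)=|t|^p$, we call it an *$\ell_p$ coreset*.

The class $\mathcal L_2$ already contains $|t|^q$ for $0<q\le2$, the indicator of $t\ne0$, and the Huber, Cauchy and Tukey losses at every scale. Define
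$$m_p(d,\varepsilon)=\begin{cases}d/\varepsilon^2,&p\le2,\\ d^{p/2}/\varepsilon^{p/\lfloor p/2\rfloor},&p\ge2.\end{cases}$$

**Theorem 1.2 (see Theorem 4.5).** *For every network and every $\Delta$, there is a $\Delta$-round protocol whose messages consist of $\tilde O(m_p(d,\varepsilon))$ items. Each node obtains a $(p,\varepsilon)$-coreset of this size for its $\Delta$-hop neighborhood with probability at least $1-n^{-2}$. Local computation takes polynomial time.*

Treating the last coordinate as a label, a node can then solve regression within a $1+O(\varepsilon)$ factor for any loss in $\mathcal L_p$ without further communication. On one machine we obtain a positive answer to Question 2.

**Theorem 1.3 (see Theorem 4.6).** *Every dataset has a $(p,\varepsilon)$-coreset of size $\tilde O(d^{\max(1,p/2)}/\varepsilon^2)$, which can be found in randomized polynomial time.*

Our lower bounds need only the $\ell_p$ loss. Call a protocol *row-forwarding with load $m$* if each message carries at most $m$ items, and a node may send or output only items that it holds or has received. Messages may carry unlimited side information. Both our protocol and that of [EKM+24] are row-forwarding.

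**Theorem 1.4 (see Theorems 5.2 and 5.3).** *Let $\varepsilon$ be below a constant depending on $p$, let $d\ge\varepsilon^{-2}$, and let $n$ be a sufficiently large polynomial in $d$. Consider a $\Delta$-round protocol that gives each node an $\ell_p$ coreset of its $\Delta$-hop neighborhood with probability at least $2/3$.*

1. *Its messages must have $\tilde\Omega(d^{1+\max(1,p/2)}/\varepsilon^2)$ bits in the worst case.*
2. *If $2<p<4$ and the protocol is row-forwarding, its load is $\tilde\Omega(\min\{d^2,\ d^{p/2}/\varepsilon^p\})$.*

So the answer to Question 1 is yes for $p\le2$ and for even $p$, and it is yes in the dependence on $d$ for every $p$. For sampling sketches with $2<p<4$, the answer is no. When $d$ is large, the optimal exponent of $1/\varepsilon$ rises from $2$ towards $4$ on this interval and returns to $2$ at $p=4$.

| Problem | [EKM+24], up to factors of $\Delta$ | This paper | Lower bound on load |
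|---|---|---|---|
| $p=2$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ |
| $p<2$ | $d^2/\varepsilon^2$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ |
| $2<p<4$ | $d^{p/2+1}/\varepsilon^2$ | $d^{p/2}/\varepsilon^p$ | $\min\{d^2,d^{p/2}/\varepsilon^p\}$ |
| even $p\ge4$ | $d^{p/2+1}/\varepsilon^2$ | $d^{p/2}/\varepsilon^2$ | $d^{p/2}/\varepsilon^2$ |
| other $p>4$ | $d^{p/2+1}/\varepsilon^2$ | $d^{p/2}/\varepsilon^{p/\lfloor p/2\rfloor}$ | $d^{p/2}/\varepsilon^2$ |
| rank-$k$ approximation | $k/\varepsilon^3$ | $k/\varepsilon^2$ (Theorem 4.7) | |

*Table 1: Rows per message, up to logarithmic factors. In the first five lines, the earlier bounds are for the $\ell_p$ loss and ours are for all of $\mathcal L_p$. The lower bounds have the hypotheses of Theorem 1.4.*

Two gaps in $\varepsilon$ remain. We do not determine the exponent for $p>4$ other than even integers. We also do not know whether protocols that are not row-forwarding can avoid $\varepsilon^{-p}$ for $2<p<4$.

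### 1.2 Our Techniques

**Deleting cells.** A *cell* is a small set of rows, each of which has low leverage score within that set. Every sufficiently large set of integer rows contains one. We subsample keys at geometric rates, as in distinct counting [GT01]. Whenever a level overflows, we find a cell in it and delete the whole cell. Being a cell does not depend on the rest of the data, so a deletion stays justified after any further merges. No scores are estimated and no error accumulates.

**Halving overlapping cells.** Different nodes delete different cells, which may overlap heavily. We must therefore show that an arbitrary *union* of cells can be halved at random, with error small relative to its own cost. We split the union into many parts, each of which spans every row with small coefficients. For any query, some part carries little of the cost. That part has few large coordinates, and its other coordinates form a short $\ell_p$ vector. This bounds the number of essentially different queries, even for nonconvex losses.

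Cells are modeled on the strong components of Benczúr and Karger [BK15]. Keeping a few rows and halving the rest is familiar from graph and code sparsification [KX16, KPS24]. Chaining with uniform convexity has been used for the $\ell_p$ loss by Guédon and Rudelson [GR07] and by Kosov [Kos21].

**Hiding an essential row.** For the $\varepsilon^{-p}$ lower bound, many servers share all but one row of a certain group. After deduplication, the exceptional rows carry a constant fraction of the cost of some queries, and a coreset must contain half of them. A random shear prevents each server from telling which of its rows is exceptional.

## 2 Preliminaries

### 2.1 Notation

We write $a$ both for an item and for its row. Zero rows have no cost and are discarded at the outset. A dataset has at most $n$ items, and we assume that $n$ exceeds a large constant. The letter $C$ and all $O(\cdot)$ terms denote constants that may depend on $p$.

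For a set $S$ of items, let $G_S=\sum_{a\in S}aa^\top$, so that $\operatorname{tr}G_S\le n^4$. The *leverage score* of $a\in S$ is $a^\top G_S^+a$. It is at most $\tau$ exactly when $aa^\top\preceq\tau G_S$.

### 2.2 Standard Tools

1. *Matrix Chernoff* [Tro12]. Suppose independent $d\times d$ matrices satisfy $0\preceq X_i\preceq\tau I$ and $\sum_i\mathbb EX_i=\mu I$. Then $\sum_iX_i\succeq\mu I/2$ except with probability $de^{-\mu/(8\tau)}$.
2. *Matrix Rademacher series* [Tro12]. For symmetric matrices $X_i$ of dimension at most $n$ and independent uniform signs $\sigma_i$, we have $\|\sum_i\sigma_iX_i\|\le C\sqrt{\log n}\,\|\sum_iX_i^2\|^{1/2}$ except with probability $n^{-10}$.
3. *Sign patterns.* Given $N$ affine functions on $\mathbb R^h$, there are at most $(N+1)^h$ possibilities for the set of those that are nonnegative at a point.
4. *Clarkson's inequality.* For $q\ge2$, $\|\frac{u+v}2\|_q^q+\|\frac{u-v}2\|_q^q\le\frac12(\|u\|_q^q+\|v\|_q^q)$.

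We also use a covering bound of Maurey–Carl type [Car85], and include a proof.

**Lemma 2.1.** *Let $q\ge2$, and let $\|\cdot\|$ be a positive multiple of the $\ell_q$ norm on a finite-dimensional space. Let $g_i$ be at most $n$ linear functionals of norm at most $1$, and let $\rho\ge\delta>0$. There is a set of at most $(7n\rho/\delta)^{(4\rho/\delta)^q}$ points such that every $z$ with $\|z\|\le\rho$ has a point $z'$ in the set with $\max_i|g_i(z-z')|\le\delta$.*

*Proof.* Given $z$, we build a list of convex constraints that $z$ satisfies. Let $z_t$ be the point of minimum norm satisfying the first $t$ constraints, so $z_0=0$ and $\|z_t\|\le\rho$. If $|g_i(z-z_t)|>\delta$ for some $i$, add the constraint that $g_i$ lie in an interval $[j\delta/2,(j+1)\delta/2]$, $j\in\mathbb Z$, containing $g_i(z)$. Otherwise stop and put $z'=z_t$.

Each step has $\|z_{t+1}-z_t\|>\delta/2$. The midpoint of these two points satisfies the first $t$ constraints, so its norm is at least $\|z_t\|$. Clarkson's inequality gives $\|z_{t+1}\|^q\ge\|z_t\|^q+2(\delta/4)^q$. Hence there are at most $(4\rho/\delta)^q$ steps. Each step has at most $1+n(4\rho/\delta+2)\le7n\rho/\delta$ outcomes, including stopping, and the outcomes determine $z'$. ∎

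## 3 Composable Sketches from Cells

In this section the problem is arbitrary. Each item $a$ has a nonnegative function $\mathrm{cost}_a$ on a set of queries, and $\mathrm{cost}_S=\sum_{a\in S}\mathrm{cost}_a$. Inequalities between such functions are meant for all queries at once.

**Definition 3.1.** An *$(m,\eta)$ cell system* is a family of nonempty sets of items, called cells, with two properties.

- **(C1)** Every dataset of $m$ items contains a cell.
- **(C2)** Let the dataset $U$ be a union of cells, and let $B\subseteq U$. For independent uniform signs $\sigma_a$, with probability at least $1-n^{-8}$,
$$\Big|\sum_{a\in B}\sigma_a\,\mathrm{cost}_a\Big|\le\eta\,\mathrm{cost}_U .$$

### 3.1 Creating and Merging Sketches

Let $L=\lceil5\log_2n\rceil$. The shared randomness assigns independent uniform signs $\sigma_{a,1},\dots,\sigma_{a,L}$ to each key. For a dataset $A$, let $A_\ell$ be the set of its items whose first $\ell$ signs are $+1$. A sketch is a list of sets $S_0,\dots,S_{L-1}$, with the following operations.

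- **Prune$(S)$.** While $|S|\ge m$, find a cell among the $m$ items with smallest keys, using a fixed deterministic rule, and delete all its items.
- **Create$(A)$.** Set $S_\ell=\mathrm{Prune}(A_\ell)$ for every $\ell$.
- **Merge.** At each level, take the union of the given sets and prune it.
- **Solve.** Give each stored item $a$ the weight $2^{\ell(a)}$, where $\ell(a)$ is the first level that stores it.

A sketch always has fewer than $Lm$ items.

**Theorem 3.2.** *Fix an $(m,\eta)$ cell system with $\eta\le\varepsilon/(2L)$ and $\varepsilon\le1$. Consider a sketch obtained by any sequence of Create and Merge operations chosen independently of the shared randomness. Let $A$ be the union of the datasets that contributed to it. With probability at least $1-n^{-2}$, the output of Solve has weighted cost $(1\pm\varepsilon)\,\mathrm{cost}_A$.*

*Proof.* Let $U_\ell$ be the union of all cells contained in $A_\ell$. Every set stored at level $\ell$ along the way is a subset of $A_\ell$, and items are deleted only as members of cells. Therefore
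$$S_\ell\subseteq A_\ell,\qquad A_\ell\setminus S_\ell\subseteq U_\ell .$$
Since $A_{\ell+1}\subseteq A_\ell$, we also have $U_{\ell+1}\subseteq U_\ell\cap A_{\ell+1}$.

Put $S_L=\emptyset$ and $B_\ell=A_\ell\setminus(S_0\cup\dots\cup S_\ell)$. For $\ell<L$ we have $B_\ell\subseteq U_\ell$, and both sets are determined by the first $\ell$ signs of the keys. Condition on those signs, and apply (C2) with the signs $\sigma_{a,\ell+1}$ to the subsets $B_\ell$ and $U_\ell$ of $U_\ell$. Except with probability $2Ln^{-8}+n2^{-L}\le n^{-2}$, all these inequalities hold and $A_L=\emptyset$.

The inequality for $U_\ell$ gives
$$2\,\mathrm{cost}_{U_{\ell+1}}\le\sum_{a\in U_\ell}(1+\sigma_{a,\ell+1})\,\mathrm{cost}_a\le(1+\eta)\,\mathrm{cost}_{U_\ell},$$
so $2^\ell\mathrm{cost}_{U_\ell}\le(1+\eta)^\ell\mathrm{cost}_A$. Define
$$E_\ell=\sum_{a:\ \ell(a)\le\ell}2^{\ell(a)}\mathrm{cost}_a+2^\ell\mathrm{cost}_{B_\ell}.$$
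Then $E_0=\mathrm{cost}_A$, and $E_L$ is the weighted cost of the output. The set $B_\ell\cap A_{\ell+1}$ is the disjoint union of $B_{\ell+1}$ and $\{a:\ell(a)=\ell+1\}$. Hence
$$|E_{\ell+1}-E_\ell|=2^\ell\Big|\sum_{a\in B_\ell}\sigma_{a,\ell+1}\mathrm{cost}_a\Big|\le\eta(1+\eta)^\ell\,\mathrm{cost}_A .$$
Summing over $\ell$ bounds the relative error by $(1+\eta)^L-1\le\varepsilon$. ∎

### 3.2 Neighborhood Propagation

We propagate sketches as in [EKM+24]. Each node creates a sketch of its data. In every round it sends its current sketch to all neighbors, and merges that sketch with those it receives. After $t$ rounds, the datasets that have contributed to its sketch are exactly those within distance $t$. Theorem 3.2 thus gives a protocol with messages of fewer than $Lm$ items, for every network and every radius.

## 4 A Sketch for All Losses of Growth $p$

Assume for now that $p\ge2$. A query is a pair $(f,x)$ with $f\in\mathcal L_p$, and the cost of $a$ is $f(\langle a,x\rangle)$. For a positive integer $Q$ to be chosen later, set
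$$D=8d\ln n,\qquad m_0=\lceil8(4D)^{p/2}\ln n\rceil,\qquad m=Qm_0 .$$
We assume $m\le n$, since otherwise nothing is ever pruned and the sketch is exact.A **cell** is a nonempty set $T$ of at most $m$ items, each having leverage score at most $D/m$ in $T$.

### 4.1 Every Large Set Contains a Cell

The following volume argument is related to bounds on online leverage scores [CMP16, WY22].

**Lemma 4.1.** *Start with a dataset of rank $r$. Repeatedly delete an item whose leverage score in the current set exceeds $\tau$. There are at most $r+4r\ln n/\tau$ deletions. In particular, (C1) holds and a cell can be found in polynomial time.*

*Proof.* For a set $S$, let the columns of $P$ be a basis of the lattice $\operatorname{span}(S)\cap\mathbb Z^d$. Write $a=P\alpha_a$ and define
$$\Phi(S)=\det\sum_{a\in S}\alpha_a\alpha_a^\top,\qquad\Phi(\emptyset)=1 .$$
This is a positive integer that does not depend on the basis. The product of the nonzero eigenvalues of $G_S$ equals $\Phi(S)\det(P^\top P)$, and $\det(P^\top P)\ge1$. So initially $\Phi\le n^{4r}$.

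A deletion that preserves the rank multiplies $\Phi$ by one minus the leverage score, hence by at most $e^{-\tau}$. Suppose instead that deleting $a$ lowers the rank. Extend a basis of the smaller lattice to a basis of the larger one. Only $a$ has a nonzero last coordinate, say $h\in\mathbb Z$, and $\Phi(S)=h^2\Phi(S\setminus\{a\})$. Thus these deletions, of which there are at most $r$, do not increase $\Phi$. This proves the bound.

With $\tau=D/m$, at most $d+m/2<m$ items are deleted from a set of size $m$. What remains is a cell. ∎

### 4.2 Splitting a Union of Cells

In Lemmas 4.2–4.4 we treat two cases together:

- $U$ is any union of cells, and $q=p$;
- $U$ is a single cell, and $q=2$.

**Lemma 4.2.** *The set $U$ has a partition into $Q$ parts with the following property. For each part $R$, there is a norm $\|\cdot\|_R\le\|\cdot\|_p$ on $\mathbb R^R$ that is a positive multiple of the $\ell_q$ norm. For each $a\in U$, there is a functional $g_{a,R}$ of norm at most $1$ with respect to $\|\cdot\|_R$ such that*
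$$\langle a,x\rangle=g_{a,R}\big((\langle b,x\rangle)_{b\in R}\big)\qquad\text{for all }x .$$

*Proof.* Fix at most $n$ cells whose union is $U$. Assign each item independently to a uniformly random part. For each of these cells $T$ and each part $R$, the scalar Chernoff bound and the matrix Chernoff bound on $\operatorname{span}(T)$ give
$$|T\cap R|\le2m_0,\qquad G_{T\cap R}\succeq G_T/(2Q),$$
except with probability $e^{-m_0/3}+de^{-m_0/(8D)}\le2n^{-3}$. There are at most $n^2$ such pairs, so some partition satisfies all these conditions.

For $a\in T$ we then have $aa^\top\preceq(2D/m_0)G_{T\cap R}$. Consequently $a=\sum_{b\in T\cap R}c_bb$ for some $c$ with $\|c\|_2^2\le2D/m_0$. Moreover,
$$\|c\|_2\,|T\cap R|^{1/2-1/p}\le2\sqrt D\,m_0^{-1/p}\le1 .$$
Put $g_{a,R}(z)=\sum_bc_bz_b$. By the Cauchy–Schwarz and Hölder inequalities,
$$|g_{a,R}(z)|\le|T\cap R|^{1/p-1/2}\,\|z_{T\cap R}\|_2\le\|z\|_p .$$
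In the first case take $\|z\|_R=\|z\|_p$. In the second case use only the cell $T=U$, and take $\|z\|_R=|R|^{1/p-1/2}\|z\|_2$. ∎

### 4.3 Counting the Queries

We cut each loss into slices according to its value. Write $\varphi_f=\min\{\max\{f-1,0\},1\}$. Let $V_s\subseteq[0,1]^U$ be the set of vectors
$$\big(\varphi_f(\langle a,x\rangle)\big)_{a\in U},$$
taken over all continuous $f\in\mathcal L_p$ and all $x$ with $\sum_{a\in U}f(\langle a,x\rangle)\le s$. Every such vector has at most $s$ nonzero entries.

**Lemma 4.3.** *If $s<Q$, then $V_s=\{0\}$. If $Q\le s\le n^4$ and $n^{-2}\le\delta\le1$, then $V_s$ can be covered by at most $\exp(C(s/Q)\delta^{-q}\log n)$ balls of radius $\delta$ in $\ell_\infty$.*

*Proof.* Consider a pair $(f,x)$ defining a vector of $V_s$. If $f\le1$ everywhere, the vector is zero. Otherwise, by continuity, we can rescale $x$ and the argument of $f$ so that $f(1)=1$. The growth condition then gives
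$$f(t)\ge\min\{1,|t|^p\}.$$
The function $\varphi_f$ vanishes on $[-1,1]$. For $1\le t<t'$ it satisfies $\varphi_f(t')-\varphi_f(t)\le2((t'/t)^p-1)$. Applying this along a fine subdivision shows that $\varphi_f$ is $2p$-Lipschitz.

Put $\kappa=s/Q$ and $y_a=\langle a,x\rangle$. Some part $R$ from Lemma 4.2 has $\sum_{b\in R}f(y_b)\le\kappa$. Write $y_R=u+z$, where $u$ holds the entries of magnitude greater than $1$ and $z$ holds the others. Then
$$|\operatorname{supp}u|\le\kappa,\qquad\|z\|_R\le\kappa^{1/p},\qquad y_a=g_{a,R}(u)+g_{a,R}(z)\quad(a\in U).$$
If $\kappa<1$, then $u=0$ and every $|y_a|<1$. This proves the first claim.

Now let $\kappa\ge1$. We specify an approximation to the vector in three steps.

1. Specify $R$ and $\operatorname{supp}u$. There are at most $Q(n+1)^\kappa$ choices.

2. Replace $z$ by the point $z'$ from Lemma 2.1, with $\rho=\kappa^{1/p}$ and accuracy $\delta/(4p)$. This changes each $\varphi_f(y_a)$ by at most $\delta/2$. Since $\rho^q\le\kappa$, there are at most $\exp(C\kappa\delta^{-q}\log n)$ choices.

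3. Put $y'_a=g_{a,R}(u)+g_{a,R}(z')$ and $J=\lceil2/\delta\rceil$. Round each $\varphi_f(y'_a)$ down to a multiple of $1/J$, which changes it by at most $\delta/2$. As $\varphi_f$ is continuous and monotone in $|t|$, there are real thresholds $t_1,\dots,t_J$ such that the rounded value is $J^{-1}\#\{j:|y'_a|\ge t_j\}$. Given the first two steps, the rounded vector is therefore determined by the signs of the at most $2nJ$ expressions $\pm y'_a-t_j$. These are affine functions of the at most $\kappa+J$ variables $(u,t_1,\dots,t_J)$. So there are at most $(2nJ+1)^{\kappa+J}$ choices.

The product of the three counts is at most $\exp(C\kappa\delta^{-q}\log n)$. ∎

Step 3 counts all losses together, and it needs no bound on the entries of $u$.

### 4.4 Halving a Union of Cells

**Lemma 4.4.** *Let $0<\theta<1$, $Q\ge\theta^{-q}\ln^3n$ and $B\subseteq U$. With probability at least $1-n^{-8}$ over independent uniform signs, all $f\in\mathcal L_p$ and all $x$ satisfy*
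$$\Big|\sum_{a\in B}\sigma_af(\langle a,x\rangle)\Big|\le C\theta\log n\sum_{a\in U}f(\langle a,x\rangle).$$

*Proof.* Write $Z(v)=\sum_{a\in B}\sigma_av_a$. Since $Q\le n$, we have $\theta\ge1/n$.

Fix $s$ with $Q\le s\le n^4$, and let $I=\lceil\log_2(1/\theta)\rceil$. For $1\le i\le I$, Lemma 4.3 gives a $2^{-i}$-net of $V_s$ that lies inside $V_s$ and has size at most $\exp(C(s/Q)2^{iq}\log n)$. Let $\pi_iv$ be a nearest point of this net to $v$, and put $\pi_0v=0$.

The vector $\pi_iv-\pi_{i-1}v$ has at most $2s$ nonzero entries, each of magnitude at most $3\cdot2^{-i}$. Apply Hoeffding's inequality and a union bound over the pairs of net points that occur. Except with probability $n^{-10}$,
$$|Z(\pi_iv-\pi_{i-1}v)|\le C2^{-i}\sqrt s\,\sqrt{(s/Q)2^{iq}\log n}\qquad\text{for all }v\in V_s .$$
Also $|Z(v-\pi_Iv)|\le2s\theta$. Summing over $i$, and using $q\ge2$ and $I=O(\log n)$, we get
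$$\sup_{v\in V_s}|Z(v)|\le2s\theta+CsI\,\theta^{1-q/2}\sqrt{\log n/Q}\le C\theta s .\tag{1}$$
For $s<Q$, (1) is trivial. Let $H=\lceil3\log_2n\rceil$. With probability at least $1-n^{-8}$, (1) holds for all $s=2^h$ with $1\le h\le H$. Assume this event.

Let $f$ be continuous. A query of total cost zero needs no argument, so scale $f$ to make $\sum_{a\in U}f(\langle a,x\rangle)=1$. Wherever $f\le1$,
$$f=\min\{f,2^{-H}\}+\sum_{h=1}^H2^{-h}\varphi_{2^hf}.$$
The first term contributes at most $n2^{-H}\le\theta$ to the signed sum. The slice $\varphi_{2^hf}$ defines a vector of $V_{2^h}$, so by (1) the $h$-th term contributes at most $C\theta$. This proves the lemma for continuous $f$.

Every $f\in\mathcal L_p$ is continuous away from zero. It is therefore the pointwise limit, as $N\to\infty$, of the continuous functions $\min\{f(t),N|t|^p\}\in\mathcal L_p$. The inequality passes to the limit. ∎

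### 4.5 The Coresets

**Theorem 4.5.** *For every constant $p>0$, there is a composable sketch of $\tilde O(m_p(d,\varepsilon))$ items with polynomial-time operations. After any sequence of merges chosen independently of the shared randomness, it yields a $(p,\varepsilon)$-coreset of the union with probability at least $1-n^{-2}$.*

*Proof.* First let $p\ge2$. Take $q=p$, $\theta=\varepsilon/(C'\log^2n)$ for a large constant $C'$, and $Q=\lceil\theta^{-p}\ln^3n\rceil$. Lemmas 4.1 and 4.4 give an $(m,\varepsilon/(2L))$ cell system. By Theorem 3.2 we obtain a sketch of size
$$\tilde O(d^{p/2}/\varepsilon^p).\tag{2}$$
The case $p<2$ follows from the case $p=2$, because $\mathcal L_p\subseteq\mathcal L_2$.

To improve (2), let $r=\lfloor p/2\rfloor$. For $f\in\mathcal L_p$, the function $\hat f(t)=f(|t|^{1/r})$ lies in $\mathcal L_{p/r}$, and
$$f(\langle a,x\rangle)=\hat f(\langle a^{\otimes r},x^{\otimes r}\rangle).$$
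Apply (2) to the integer rows $a^{\otimes r}$, with dimension $d^r$, growth $p/r\ge2$, and $n^r$ in place of $n$. The size becomes $\tilde O(d^{p/2}/\varepsilon^{p/r})$. Nodes still send the original $d$-dimensional rows and form the tensor powers locally. ∎

Together with Section 3.2, this proves Theorem 1.2.

**Theorem 4.6.** *For every constant $p>0$, a $(p,\varepsilon)$-coreset of size $\tilde O(d^{\max(1,p/2)}/\varepsilon^2)$ can be computed on one machine in polynomial time, with probability at least $1-n^{-2}$.*

*Proof.* We may assume $p\ge2$. Use the same $\theta$, but take $Q=\lceil\theta^{-2}\ln^3n\rceil$. Initially all items are active and have weight $1$. Repeat the following stage $L$ times.

- Extract disjoint cells from the active items until fewer than $m$ items are left.
- Move the leftover items to the output with their current weights.
- Keep each item of the extracted cells active with probability $1/2$, doubling its weight, and discard it otherwise.

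Apply the single-cell case of Lemma 4.4 to each cell. The cells of a stage are disjoint, so the stage changes the total weighted cost of every query by a factor $1\pm\varepsilon/(2L)$. Except with probability $nL\cdot n^{-8}+n2^{-L}$, this holds at every stage and no item is active at the end. The output has fewer than $Lm=\tilde O(d^{p/2}/\varepsilon^2)$ items. ∎

### 4.6 Low Rank Approximation

Another cell system handles low rank approximation. It uses the ridge leverage scores of Cohen, Musco and Musco [CMM17], and the check of (C2) follows their head–tail decomposition.

**Theorem 4.7.** *For $1\le k\le d$, there is a composable sketch of $\tilde O(k/\varepsilon^2)$ items with the following guarantee. Under the conditions of Theorem 3.2, with probability at least $1-n^{-2}$, it preserves $\sum_a\|(I-P)a\|_2^2$ within $1\pm\varepsilon$ for all orthogonal projections $P$ of rank $k$.*

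*Proof.* Let $k\lambda_T$ be the sum of all but the $k$ largest eigenvalues of $G_T$. Call a nonempty set $T$ a cell if $aa^\top\preceq\tau(G_T+\lambda_TI)$ for every $a\in T$. Both $G_T$ and $\lambda_T$ increase with $T$, so a union of cells is a cell.

*(C1).* Delete violating items one at a time. The nonzero eigenvalues of $G_T$ are at most $n^4$, and their product is at least $1$. So while the rank is at least $2k$, the $(k+1)$-st eigenvalue is at least $n^{-4}$, and $\lambda_T$ visits only $O(\log n)$ dyadic intervals $[\lambda,2\lambda)$. Within one interval, $\ln\det(I+G_T/\lambda)$ is nonnegative and $O(k\log n)$, and each deletion lowers it by at least $\tau$. Once the rank is below $2k$, Lemma 4.1 bounds the remaining deletions. Hence $m=O(k\log^2n/\tau)$ suffices.

*(C2).* Write $G=G_U$, $\lambda=\lambda_U$, $M=G+\lambda I$ and $E=\sum_{a\in B}\sigma_aaa^\top$. The matrix Rademacher bound gives $E=M^{1/2}\tilde EM^{1/2}$ with $\|\tilde E\|\le\zeta:=C\sqrt{\tau\log n}$.

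Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue above $\lambda$, and let $\Pi'=I-\Pi$. Then
$$\operatorname{rank}\Pi\le2k,\qquad\Pi M\preceq2G,\qquad\Pi'M\preceq2\lambda I,\qquad\operatorname{tr}(\Pi'G)\le2k\lambda .$$
Put $Y=I-P$. The cost of $U$ is $F=\operatorname{tr}(YG)\ge k\lambda$. We bound the blocks of $\operatorname{tr}(YE)$ separately.

- We have $|\operatorname{tr}(Y\Pi E\Pi)|\le\zeta\operatorname{tr}(Y\Pi M)\le2\zeta F$.
- The matrix $M^{1/2}\Pi'Y\Pi M^{1/2}$ has rank at most $2k$ and Frobenius norm at most $\sqrt{4\lambda F}$. So each of the two cross terms is at most $\zeta\sqrt{8k\lambda F}\le3\zeta F$ in magnitude.
- The last block is $\operatorname{tr}(\Pi'E)-\operatorname{tr}(P\Pi'E\Pi')$. Its second term is at most $2k\lambda\zeta$ in magnitude. Its first term does not depend on $P$. It is a signed sum of numbers $\|\Pi'a\|_2^2\le2\tau\lambda$ whose total is at most $2k\lambda$. By Hoeffding's inequality it is $O(\zeta k\lambda)$, except with probability $n^{-10}$.

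Thus $|\operatorname{tr}(YE)|=O(\zeta F)$ for all $P$. Take $\tau=\varepsilon^2/(C'\log^3n)$ and apply Theorem 3.2. ∎

## 5 Lower Bounds

In this section $\varepsilon$ is below a constant depending on $p$, and $d\ge\varepsilon^{-2}$. In particular $d$ is large. All instances have $n=d^{O(1)}$. For a weight vector $w$, write $F_w(x)=\sum_aw_a|\langle a,x\rangle|^p$.

### 5.1 Lower Bound for Arbitrary Protocols

Lower bounds of the following kind are known for cut sparsifiers [ACK+16], which cover the case $p\le2$, and have been studied for subspace sketches [LWW21]. We prove the form that we need.

**Lemma 5.1.** *Let $d_0=\lfloor d/3\rfloor$. There is a dataset in dimension $2d_0$, with entries in $\{0,\pm1\}$, all of whose $\ell_p$ coresets have size $\tilde\Omega(d^{\max(1,p/2)}/\varepsilon^2)$.*

*Proof.* Let $K=\lfloor c/\varepsilon^2\rfloor$ for a small constant $c=c(p)>0$, and let $d_1=\lfloor d_0/K\rfloor\ge1$.

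*Case $p\le2$.* Take $d_1$ copies, on disjoint coordinates, of the $K^2$ rows $(e_i,e_j)$ with $i,j\in[K]$. Fix one copy. For $u,v\in\{\pm1\}^K$,
$$F_w(u,v)-F_w(u,-v)=2^p\sum_{i,j}w_{ij}u_iv_j ,$$
and the true costs of these two queries add up to $2^pK^2$. A coreset therefore satisfies $|\sum_{i,j}(w_{ij}-1)u_iv_j|\le\varepsilon K^2$ for all $u,v$.

Let $z_i$ be the number of $j$ with $w_{ij}=0$. Choose $v$ at random and then $u$ optimally. Khintchine's inequality gives
$$\varepsilon K^2\ge\sum_i\sqrt{z_i/2}\ge\sum_iz_i/\sqrt{2K}.$$
For $c\le1/8$, at least half the rows of each copy must be kept. This is $\Omega(dK)$ rows in total.

*Case $p>2$.* Put $\delta=K^{-1/2}$, $\mu=C\sqrt{\ln d/d}$ and $N=\lfloor(2\mu)^{-p}\rfloor$. By Hoeffding's inequality, there are vectors $u_g\in\{\pm1\}^{d_0}$ and $v_g\in\{\pm1\}^{d_1}$, for $g\in[N]$, such that
$$\alpha_{gh}=\langle u_g,u_h\rangle/d_0,\qquad\beta_{gh}=\delta\langle v_g,v_h\rangle/d_1$$
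have magnitude at most $\mu$ whenever $g\ne h$. For $j\in[K]$ and $\sigma\in\{\pm1\}^K$, define rows and queries
$$a_{hj}=(u_h,\ e_j\otimes v_h),\qquad x_{g,\sigma}=(u_g/d_0,\ \delta\,\sigma\otimes v_g/d_1).$$
Then $\langle a_{hj},x_{g,\sigma}\rangle=\alpha_{gh}+\sigma_j\beta_{gh}$. Viewing $w$ as an $N\times K$ matrix,
$$F_w(x_{g,\sigma})-F_w(x_{g,-\sigma})=\sum_j\sigma_j(\Gamma w)_{gj},\qquad\Gamma_{gh}=|\alpha_{gh}+\beta_{gh}|^p-|\alpha_{gh}-\beta_{gh}|^p .$$
Here $2\delta\le\Gamma_{gg}\le2^p$, and $|\Gamma_{gh}|\le1/N$ for $g\ne h$.

Each $\omega\in\{0,1\}^{N\times K}$ selects a dataset, and $F_\omega(x_{g,\sigma})\le(2^p+1)K$. If $w$ is a coreset for $\omega$, its weights are therefore $O(K)$. Round them down to multiples of $d^{-p}$ to get $w'$. Choosing $\sigma$ to match the signs of $(\Gamma(w-\omega))_{gj}$, and adding the rounding error, gives
$$\sum_j|(\Gamma(w'-\omega))_{gj}|\le3(2^p+1)\varepsilon K\qquad\text{for every }g.\tag{3}$$

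Call $\omega$ *typical* if $|\sum_{h\ne g}\Gamma_{gh}(\omega_{hj}-\frac12)|\le\delta/2$ for all $g,j$. A uniform $\omega$ fails to be typical with probability at most $2NKe^{-N/(2K)}<1/2$, because $p>2$ and $K\le d$.

For typical $\omega$, guess $\omega_{gj}$ by comparing $(\Gamma w')_{gj}-\frac12\sum_{h\ne g}\Gamma_{gh}$ with $\Gamma_{gg}/2$. The guess is correct whenever the $(g,j)$ term of (3) is below $\delta/2$. So at most a fraction $6(2^p+1)\sqrt c\le1/10$ of the guesses are wrong. Hence each $w'$ serves at most $2^{NK/2}$ typical datasets.

There are $d^{O(t)}$ possible $w'$ with at most $t$ nonzero entries. Some dataset therefore needs $t=\Omega(NK/\log d)$ rows. ∎

**Theorem 5.2.** *Any $\Delta$-round protocol that gives each node an $\ell_p$ coreset of its $\Delta$-hop neighborhood with probability at least $2/3$ needs messages of $\tilde\Omega(d^{1+\max(1,p/2)}/\varepsilon^2)$ bits.*

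*Proof.* Let $t$ be the bound in Lemma 5.1. Append $d_0$ independent uniform bits to each row of that dataset. Every coreset still has at least $t$ rows, since queries may vanish on the new coordinates.

Put the data at one end of a path of length $\Delta$, and fix the randomness of the protocol. The output at the other end is a function of the first message that the data holder sends. A fixed list of at least $t$ items agrees with the appended bits with probability at most $2^{-td_0}$. With messages of at most $b$ bits, the success probability is thus at most $2^{b+1-td_0}$. ∎

### 5.2 The Cost of Duplicates for $2<p<4$

**Theorem 5.3.** *Let $2<p<4$. Any $\Delta$-round row-forwarding protocol that gives each node an $\ell_p$ coreset of its $\Delta$-hop neighborhood with probability at least $2/3$ has load $\tilde\Omega(\min\{d^2,\ d^{p/2}/\varepsilon^p\})$.*

*Proof.* Let $K$ be the largest power of two not exceeding $d/3$. Put
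$$\delta=36\varepsilon,\qquad\mu=C\sqrt{\ln d/d},\qquad N=\min\{K,\ \lfloor(\delta\mu)^{-p}/K\rfloor\}\ge1 .$$
Choose $c_{gi}\in\{\pm1\}^K$, for $g\in[N]$ and $i\in[K]$, with two properties. Vectors with the same $g$ are orthogonal, and vectors with different $g$ have inner product at most $\mu K$ in magnitude. Such vectors exist: for each $g$, multiply the columns of a Hadamard matrix by independent random signs, and apply Hoeffding's inequality.

*The instance.* The network has a center joined to $K$ servers by paths of length $\Delta$ that meet only at the center. Only the servers hold data. Choose $(g^*,i^*)$ uniformly, and write $c^*=c_{g^*i^*}$. Independently, choose a uniform matrix $M\in[d^3]^{K\times K}$. Server $j$ receives the $NK$ rows
$$(e_g,\ c_{gi},\ M_jc_{gi}),\qquad M_j=M+e_j(c^*)^\top .$$
By orthogonality, the rows indexed by $(g^*,i)$ with $i\ne i^*$ are the same at all servers. We make these $K-1$ rows shared items, and treat all other rows as distinct items. Keys are assigned to the distinct items by a uniformly random injection. Let $a_j$ be the item of server $j$ indexed by $(g^*,i^*)$.

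*A coreset contains half of the items $a_j$.* For $\sigma\in\{\pm1\}^K$, consider the query
$$x_\sigma=\big(e_{g^*},\ -\tfrac\delta KM^\top\sigma,\ \tfrac\delta K\sigma\big).$$
Its inner product with row $(g,i)$ of server $j$ is
$$\mathbf 1[g=g^*]+\delta\sigma_j\langle c^*,c_{gi}\rangle/K .$$
Thus each shared item costs $1$, and $a_j$ costs $(1+\delta\sigma_j)^p$. Every other item has a cost that is at most $(\delta\mu)^p$ and does not depend on $\sigma$. After deduplication, the total cost is at most
$$K+2^pK+K\cdot NK(\delta\mu)^p\le18K .$$

Let $w_j$ be the weight of $a_j$ in a coreset. Compare the errors at $x_\sigma$ and $x_{-\sigma}$, where $\sigma_j$ is the sign of $w_j-1$. All items other than the $a_j$ cancel, so
$$\big((1+\delta)^p-(1-\delta)^p\big)\sum_j|w_j-1|\le36\varepsilon K .$$
The first factor is at least $2\delta=72\varepsilon$. Hence $\sum_j|w_j-1|\le K/2$, and at least $K/2$ of the items $a_j$ are in the coreset.

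*Server $j$ cannot identify $a_j$.* To reach the center within $\Delta$ rounds, $a_j$ must be in the first message of server $j$. That message depends only on $M_j$, the server's keys and the randomness of the protocol. The distribution of the server's keys does not depend on $(g^*,i^*,M)$.

For every value of $(g^*,i^*)$, the matrix $M_j$ is obtained from $M$ by shifting $K$ entries by $\pm1$. Its distribution is therefore within total variation distance $K/d^3$ of uniform. Up to this error, the message is independent of $(g^*,i^*)$. With load $m$, it contains $a_j$ with probability at most $m/(NK)+K/d^3$.

Success with probability $2/3$ requires the expected number of forwarded items $a_j$ to be at least $K/3$. Therefore $m\ge NK/4=\tilde\Omega(\min\{d^2,d^{p/2}/\varepsilon^p\})$. ∎

For $d\ge\varepsilon^{-2p/(4-p)}$ this matches Theorem 4.5. If the datasets on the same network were disjoint, each server could send its own coreset of $\tilde O(d^{p/2}/\varepsilon^2)$ rows. The extra factor $\varepsilon^{2-p}$ is therefore caused by the duplicates.
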